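# Degree Evolution, Branching Process, and the Polynomial Degree of Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rank-one matrix estimation, polynomials of large constant degree approach the accuracy of approximate message passing (AMP). We determine how large the degree has to be. For every $D$, we give the limiting error of the best degree-$D$ estimator through a scalar recursion, which we relate to the total progeny of a branching process. When the AMP fixed point is stable, the degree needed for excess error $\varepsilon$ is asymptotic to a constant times $\log^2(1/\varepsilon)$, and we identify the constant. At a first-order algorithmic threshold, the excess error is $D^{-\alpha+o(1)}$. At distance $\Delta$ above the threshold, the jump in accuracy requires degree $\Delta^{-1/(2\alpha)-1/(2\beta)+o(1)}$. The exponents depend on the prior: $\alpha$ and $-\beta$ are the two roots of an explicit equation in Gamma functions.

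## 1 Introduction

Approximate message passing and low-degree polynomials are two standard tools for predicting what can be learned efficiently in high dimension. The first measures computation by the number of iterations, and the second by the degree. For rank-one matrix estimation, Montanari and Wein (2025) proved that they agree in the limit: no constant-degree polynomial beats Bayes AMP, and some finite degree comes within any $\varepsilon>0$ of it.

This equivalence leaves the rate of exchange between the two resources open. State evolution gives the error of AMP after each iteration. To our knowledge, no comparable description of the error at each degree was available, and the dependence of the degree on $\varepsilon$ was unknown. The usual construction composes polynomial approximations of the AMP denoisers, so its degree is exponential in the number of iterations.

In this paper, we settle the problem for bounded priors with non-zero mean, apart from one degenerate case. The squared Hermite coefficients of the Bayes denoiser define a random tree, and degree corresponds to the number of edges of that tree. We use this correspondence to answer three questions.

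**Exact limits.** What is the error of the best polynomial of a given degree? Section 3 gives an analogue of state evolution that is indexed by degree.

**Degree versus accuracy.** What degree matches AMP up to $\varepsilon$? Section 4.1 finds it to first order when the fixed point is stable.

**Critical exponents.** How does the degree diverge at the threshold where the accuracy of AMP jumps? Section 4.2 computes the exponents, and Section 5 shows that they vary with the prior.

The table compares our results with the iteration counts, which follow from a Taylor expansion of state evolution. Throughout, the dimension tends to infinity first.

| Task | AMP iterations | Optimal degree |
|---|---|---|
| Excess error $\varepsilon$, stable fixed point | $\Theta(\log(1/\varepsilon))$ | $(C+o(1))\log^2(1/\varepsilon)$ |
| Excess error $\varepsilon$, at the threshold | $\Theta(1/\varepsilon)$ | $\varepsilon^{-1/\alpha+o(1)}$ |
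| The jump, at distance $\Delta$ above the threshold | $\Theta(\Delta^{-1/2})$ | $\Delta^{-1/(2\alpha)-1/(2\beta)+o(1)}$ |

### 1.1 Related Work

Schramm and Wein (2022) introduced the low-degree mean squared error, and Sohn and Wein (2025) obtained sharp thresholds for it in several planted models. The closest work to ours is Montanari and Wein (2025). They reduce constant-degree estimators to tree polynomials, which expresses the limiting error through a linear system indexed by rooted trees. The first step in the proof of Theorem 3.6 is their reduction, which we reprove for completeness. Li (2026) and Fu, Jones, Sohn and Wein (2026) extend the optimality of AMP to degrees $o(n^{1/60})$ and, under a stability assumption, $o(n)$. The latter also construct a polynomial of degree $O(\log n)$ with the accuracy of AMP. These results identify the limit of the curve of error against degree, while ours describe the curve and its approach to the limit.

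State evolution for this model is analyzed in Deshpande and Montanari (2014) and Montanari and Venkataramanan (2021). Its first-order transitions are described in Lesieur, Krzakala and Zdeborová (2017). Polynomial and tree expansions of AMP appear in Bayati, Lelarge and Montanari (2015), Ivkov and Schramm (2024), and Jones and Pesenti (2025).

Reading squared Hermite coefficients as an offspring distribution is a technique of Liang and Tran-Bach (2022), who express the kernel of a deep network through the generation sizes of a branching process. We need the total progeny. The relation between Hermite coefficients and strips of analyticity goes back to Hille (1940), and the large deviation estimate we use goes back to Nagaev (1969). An exponent defined by a similar ratio of Gamma functions arises for a different recursion on critical trees in Adhikari et al. (2025). We do not use their results.

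## 2 Preliminary

**Hermite polynomials.** Let $g$ be standard normal, let $h_k$ be the orthonormal Hermite polynomials, and put $(k)_i=k!/(k-i)!$, with $(k)_i=0$ for $i>k$. Suppose that $\phi$ has bounded derivatives, and set $\hat\phi_k=\mathbb E[\phi(\sqrt v g)h_k(g)]$. Integration by parts gives
$$\hat\phi_k=\sqrt{v^k/k!}\;\mathbb E\,\phi^{(k)}(\sqrt v g),\qquad \sum_k (k)_i\,\hat\phi_k^2=v^i\,\mathbb E\,\phi^{(i)}(\sqrt v g)^2. \tag{2.1}$$
For a probability vector $(p_j)$, let $P_k(\mathbf n)$ be the multinomial law of the counts of $k$ independent draws. The addition formula is
$$h_k\Big(\sum_j\sqrt{p_j}\,x_j\Big)=\sum_{|\mathbf n|=k}\sqrt{P_k(\mathbf n)}\,\prod_j h_{n_j}(x_j). \tag{2.2}$$

**Rank-one matrix estimation.** Let $\theta_1,\dots,\theta_n$ be i.i.d. from a prior $\pi$, and let $\lambda>0$. We observe
$$Y_{ij}=\sqrt{\lambda/n}\;\theta_i\theta_j+W_{ij},\qquad i\le j,$$
with independent standard normal noise. The degree-$D$ error is
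$$\mathrm{MMSE}_{\le D}(n)=\inf_{\deg f\le D}\mathbb E\,(\theta_1-f(Y))^2 .$$

**Assumption 1.** The prior is supported in $[-R,R]$, has non-zero mean, and is not a point mass.

This assumption is in force throughout. For a centered prior, constant degree gives only the trivial error (Montanari and Wein, 2025).

**State evolution.** Let $X_s=s\theta+B_s$, where $\theta\sim\pi$ and $B$ is an independent Brownian motion. Define
$$Z_s(z)=\int e^{z\theta-s\theta^2/2}\,d\pi(\theta),\qquad \eta_s=Z_s'/Z_s .$$
Then $\eta_s(X_s)=\mathbb E[\theta\mid X_t,\,t\le s]$, and $\kappa_r(s)=\eta_s^{(r-1)}(X_s)$ is the $r$-th posterior cumulant. The function $F(s)=\mathbb E\,\kappa_1(s)^2$ satisfies
$$F'=\mathbb E\kappa_2^2>0,\qquad F''=\mathbb E\kappa_3^2-2\,\mathbb E\kappa_2^3 . \tag{2.3}$$
These identities follow from Itô's formula and the filtering equations $d\kappa_1=\kappa_2\,d\tilde B$ and $d\kappa_2=\kappa_3\,d\tilde B-\kappa_2^2\,ds$, where $\tilde B$ is the innovation process. See also Guo et al. (2011).

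State evolution iterates $s\mapsto\lambda F(s)$ from $0$ and converges to the smallest fixed point $s_*>0$. The limiting error of Bayes AMP is $\mathbb E\theta^2-s_*/\lambda$.

## 3 Low-Degree Estimation and Branching Process

### 3.1 Warm up: Observations with costs

We first study a scalar problem in which later parts of the path $X$ are more expensive to use.

**Definition 3.1 (Schedule).** A schedule is a non-decreasing sequence $\mathbf u=(u_j)_{j\ge0}$ with $u_0=0$. Put $\delta_j=u_j-u_{j-1}$ and $y_j=X_{u_j}-X_{u_{j-1}}$. The monomial $\prod_j y_j^{n_j}$ has *cost* $\sum_j jn_j$. Let $\Phi_D(\mathbf u)$ be the squared $L^2$ norm of the projection of $\theta$ onto the span of the monomials of cost at most $D$.

The value $\Phi_D(\mathbf u)$ depends only on $u_1,\dots,u_D$. For any $s\ge u_D$, the difference $F(s)-\Phi_D(\mathbf u)$ is the squared distance from $\eta_s(X_s)$ to this span. In particular, $\Phi_D(\mathbf u)\le F(u_D)$.

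**Lemma 3.2 (Comparison).**

(i) If $u_j\le u'_j$ for all $j\le D$, then $\Phi_D(\mathbf u)\le\Phi_D(\mathbf u')$.

(ii) For $u>0$ and $t<F(u)$, there is an integer $k=k(\pi,u,t)$ such that $u_K\ge u$ implies $\Phi_{kK}(\mathbf u)\ge t$.

Now define the Hermite weights of the denoiser by
$$A_k(s)=\mathbb E_\theta\Big[\big(\mathbb E_g\,\eta_s(s\theta+\sqrt s g)\,h_k(g)\big)^2\Big].$$
By (2.1), they satisfy
$$\sum_k (k)_i\,A_k(s)=s^i\,\mathbb E\,\kappa_{i+1}(s)^2. \tag{3.1}$$

**Lemma 3.3 (Duality: costs and random sums).** Let $s\ge u_D$ with $s>0$. Let $N_1,N_2,\dots$ be i.i.d., equal to $j\in\{1,\dots,D\}$ with probability $\delta_j/s$ and to $\infty$ otherwise. Then
$$F(s)-\Phi_D(\mathbf u)\ \ge\ \sum_k A_k(s)\,\mathbb P(N_1+\dots+N_k>D).$$

*Proof (sketch).* The right side is the exact approximation error when the coefficients of the polynomial may depend on $\theta$. ∎

An estimator cannot use $\theta$, so a converse needs a separate construction. Fix $1\le K\le D$ and $s\ge u_D$, with $v=s-u_K>0$. Define
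$$b_k(x)=\mathbb E[\eta_s(x+\sqrt v g)\,h_k(g)].$$
Let $e_k(m)$ be the least mean squared error in approximating $b_k(X_{u_K})$ by a polynomial in $y_1,\dots,y_K$ of cost at most $m$. For $m<0$, set $e_k(m)=\mathbb E\,b_k(X_{u_K})^2$.

**Lemma 3.4 (Converse to the duality).** Let $N'_1,N'_2,\dots$ be i.i.d., equal to $j\in\{K+1,\dots,D\}$ with probability $\delta_j/v$ and to $\infty$ otherwise. Put $S_k=N'_1+\dots+N'_k$. Then
$$\sqrt{F(s)-\Phi_D(\mathbf u)}\ \le\ \sum_{k\ge0}\exp(R\sqrt{kv})\,\sqrt{\mathbb E\,e_k(D-S_k)} .$$

### 3.2 Exact limits

The matrix problem selects one schedule, which is determined self-consistently.

**Definition 3.5 (Degree evolution).** Set $s_0=0$ and
$$s_{D+1}=\lambda\,\Phi_D(s_1,\dots,s_D),\qquad D\ge0 .$$

The spans are nested, so $\mathbf s=(s_j)$ is a schedule.

**Theorem 3.6 (Limiting error at every degree).** For every $D\ge0$,
$$\lim_{n\to\infty}\mathrm{MMSE}_{\le D}(n)=\mathbb E\theta^2-s_{D+1}/\lambda .$$

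*Proof (sketch).* Only tree polynomials matter. A branch at the root acts as a Gaussian observation of $\theta_1$, and its cost is its number of edges. After orthogonalization, the branches of each cost contain just one informative direction. ∎

The excess error over AMP is therefore
$$\mathrm{Gap}_D=(s_*-s_{D+1})/\lambda .$$

**Corollary 3.7 (Degree and total progeny).** We have $s_D<s_*$ and $s_D\uparrow s_*$. Let $\mathcal T$ be the Galton–Watson tree with offspring probabilities $A_k(s_*)/F(s_*)$. Its mean offspring number is $\lambda F'(s_*)$, and
$$\mathrm{Gap}_D\ \ge\ F(s_*)\,\mathbb P(\mathcal T\text{ has more than }D\text{ edges}).$$

Thus the tree is subcritical exactly when the fixed point of state evolution is linearly stable.

## 4 Degree versus Accuracy: Tradeoffs

Since $\lambda F(s)>s$ on $[0,s_*)$, we have $\lambda F'(s_*)\le1$, and equality forces $F''(s_*)\ge0$. We treat two regimes.

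1. Subcritical: $\lambda F'(s_*)<1$.
2. Critical: $\lambda F'(s_*)=1$ and $F''(s_*)>0$.

The only case left out is a degenerate tangency, where $\lambda F'(s_*)=1$ and $F''(s_*)=0$.

### 4.1 Subcritical regime

**Theorem 4.1 (Optimal degree: subcritical regime).** Suppose that $\lambda F'(s_*)<1$, and define
$$\tau=\inf\{|\operatorname{Im}z|:\ Z_{s_*}(z)=0\},\qquad \Sigma=\sum_{j\ge0}(s_*-s_j).$$
Both quantities are positive and finite, and
$$\mathrm{Gap}_D=\exp\Big(-(2\tau+o(1))\sqrt{D/\Sigma}\Big).$$
Equivalently, the least degree with $\mathrm{Gap}_D\le\varepsilon$ is $(1+o(1))\,\frac{\Sigma}{4\tau^2}\log^2(1/\varepsilon)$.

The constant has two factors. First, the zeros of $Z_{s_*}$ are poles of the denoiser, and they force a scalar polynomial to have degree about $s_*\log^2(1/\varepsilon)/(4\tau^2)$. Second, each unit of that degree costs $\Sigma/s_*$ on average. So the whole iteration is only a constant factor more expensive than one denoising step, although the number of iterations diverges.

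### 4.2 Critical regime

Suppose that the critical regime holds at $\lambda=\lambda_c$, and write $s_c$ for its fixed point $s_*$. Let $s_+>s_c$ be the next fixed point of $\lambda_cF$, which exists because $F$ is bounded. For every $\lambda>\lambda_c$, state evolution passes $s_+$, so the accuracy of AMP jumps at $\lambda_c$.

By (2.3), the ratio
$$\chi=\frac{2\,\mathbb E\,\kappa_2(s_c)^3}{\mathbb E\,\kappa_3(s_c)^2}$$
lies in $(0,1)$.

**Theorem 4.2 (Optimal degree: critical regime).** The equation
$$\frac{\Gamma(1-x)^2}{\Gamma(1-2x)}=\chi$$
has exactly two roots in $(-\infty,1/2)$, denoted $-\beta<0<\alpha$.

(i) At $\lambda=\lambda_c$, we have $\mathrm{Gap}_D=D^{-\alpha+o(1)}$.

(ii) Fix $\bar s\in(s_c,s_+)$, and let $\lambda=\lambda_c+\Delta$. As $\Delta\downarrow0$, the least degree whose limiting error is at most $\mathbb E\theta^2-\bar s/\lambda$ is
$$\Delta^{-\frac1{2\alpha}-\frac1{2\beta}+o(1)} .$$

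The proof rests on a second-order expansion of $\Phi_D$. The leading loss relative to state evolution comes from pairs of observations that are affordable separately but not together. For a measure $\nu$ on $(0,1]$, put
$$J(\nu)=(\nu\otimes\nu)\{(x,y):x+y>1\}.$$

**Lemma 4.3 (Second-order expansion).** Consider a sequence of triples $(\mathbf u,D,\sigma)$ with $D\to\infty$, $\sigma\downarrow0$ and $u_D\to s>0$. Let $\nu$ be a non-zero measure with a density, and suppose that
$$(u_D-u_{\lfloor xD\rfloor})/\sigma\to\nu((x,1])<\infty\qquad\text{for all }x\in(0,1).$$

(i) We have $\liminf\sigma^{-2}\big(F(u_D)-\Phi_D(\mathbf u)\big)\ge\frac12\,\mathbb E\kappa_3(s)^2\,J(\nu)$.

(ii) Suppose also that $\delta_j\le C\sigma D^aj^{-1-a}$ for $1\le j\le D$, with fixed $C$ and $a\in(0,1/2)$. Then the limit exists and equals the right side of (i).

The two exponents describe two stages. Degree evolution approaches $s_c$ like $D^{-\alpha}$ until the distance is about $\sqrt\Delta$, and it then moves away like $D^{\beta}$. Corollary 3.7 alone would suggest the exponent $1/2$, which governs the size of a critical tree. The true exponent $\alpha$ is strictly smaller. The difference arises because the estimator does not know $\theta$, and it is measured by the term $2\,\mathbb E\kappa_2^3$ in (2.3).

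## 5 Example: Planted Submatrix

Let $\pi$ be Bernoulli$(\rho)$. The zeros of $Z_s$ have imaginary parts at the odd multiples of $\pi$. Hence, at any stable fixed point, the optimal degree is asymptotic to $\Sigma\log^2(1/\varepsilon)/(4\pi^2)$. The critical regime also occurs.

**Proposition 5.1 (The exponents depend on the prior).** For all sufficiently small $\rho$, the critical regime holds at some $\lambda_c$. As $\rho\to0$,
$$\lambda_c\sim\frac1{e\rho^2},\qquad \frac12-\alpha\sim\frac{e^2\rho}{\pi},\qquad \beta\sim\log_4\frac1\rho .$$

The constant $1/e$ is the message passing threshold of Deshpande and Montanari (2015). The exponent in Theorem 4.2(ii) always exceeds $1$, and it tends to $1$ in this sparse limit.

## References

- A. Adhikari, J. Borga, T. Budzinski, W. Da Silva and D. Sénizergues. The longest increasing subsequence of Brownian separable permutons. Preprint, 2025.
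- M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- Y. Deshpande and A. Montanari. Information-theoretically optimal sparse PCA. *ISIT*, 2014.
- Y. Deshpande and A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Found. Comput. Math.*, 2015.
- D. Fu, C. Jones, Y. Sohn and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.
- D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.
- E. Hille. Contributions to the theory of Hermitian series II. *Trans. Amer. Math. Soc.*, 1940.
- M. Ivkov and T. Schramm. Semidefinite programs simulate approximate message passing robustly. *STOC*, 2024.
- C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. *ICALP*, 2025.
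- T. Lesieur, F. Krzakala and L. Zdeborová. Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. *J. Stat. Mech.*, 2017.
- Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988, 2026.
- T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.*, 2022.
- A. Montanari and R. Venkataramanan. Estimation of low-rank matrices via approximate message passing. *Ann. Statist.*, 2021.
- A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Related Fields*, 2025.
- A. V. Nagaev. Integral limit theorems taking large deviations into account when Cramér's condition does not hold. *Theory Probab. Appl.*, 1969.
- T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
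- Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.

## A Proofs

Increments with $\delta_j=0$ vanish and are omitted from all expansions.

### A.1 Proofs in Section 3

**Proof of Lemma 3.2.** (i) The span in Definition 3.1 is unchanged if we replace $y_j$ by $X_{u_j}$, still with cost $j$. Since $u_j\le u'_j$, the variable $X_{u_j}$ is a linear combination of $X_{u'_1},\dots,X_{u'_j}$ plus Brownian bridge noise. The bridges are independent of $(\theta,X_{u'_1},\dots,X_{u'_D})$. Averaging over them turns a polynomial of cost at most $D$ for $\mathbf u$ into one for $\mathbf u'$. By Jensen's inequality, its error does not increase.

(ii) Apply (i) to the schedule that jumps from $0$ to $u$ at index $K$ and then stays constant up to $kK$. Cost $kK$ allows every polynomial of degree $k$ in $X_u$. Polynomials are dense in $L^2$ of the law of $X_u$, because that law has Gaussian tails. ∎

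**Proof of Lemma 3.3.** Add a last increment $y_\infty=X_s-X_{u_D}$, with $\delta_\infty=s-u_D$ and infinite cost. Given $\theta$, the variables $g_j=(y_j-\delta_j\theta)/\sqrt{\delta_j}$ are independent standard normals, and
$$X_s=s\theta+\sqrt s\sum_j\sqrt{\delta_j/s}\;g_j .$$
Allowing the coefficients to depend on $\theta$ can only reduce the distance from $\eta_s(X_s)$ to the span. For fixed $\theta$, the span has the orthonormal basis $\prod_jh_{n_j}(g_j)$ with $\sum_j jn_j\le D$. Expand $\eta_s(X_s)$ in Hermite polynomials and apply (2.2). The fraction of the squared $k$-th coefficient that lies outside the span is $\mathbb P(N_1+\dots+N_k>D)$. Averaging over $\theta$ finishes the proof. ∎

**Proof of Lemma 3.4.** Assume that the right side is finite. Include $y_\infty$ as above, and put $\tilde y_j=y_j/\sqrt{\delta_j}$ for $j>K$. By (2.2),
$$\eta_s(X_s)=\sum_{k\ge0}\ \sum_{|\mathbf n|=k}\sqrt{P_k(\mathbf n)}\;b_k(X_{u_K})\prod_{j>K}h_{n_j}(\tilde y_j).$$
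The series converges in probability, since the conditional law of $\tilde y$ is equivalent to the standard Gaussian law.

In the term indexed by $\mathbf n$, replace $b_k(X_{u_K})$ by its best approximation of cost $D-\sum_j jn_j$, or by zero if this number is negative. The result is a polynomial of cost at most $D$.

Condition on $\theta,y_1,\dots,y_K$. The residual of order $k$ is then $\psi(\tilde y)$, for some $\psi$ in the $k$-th Hermite chaos. The vector $\tilde y$ is a standard Gaussian shifted by a vector $\mu$ with $|\mu|\le R\sqrt v$. In the standard Gaussian norm, $\|\partial_\mu\psi\|\le|\mu|\sqrt k\,\|\psi\|$, and $\partial_\mu\psi$ lies in chaos $k-1$. Taylor's formula therefore gives
$$\|\psi(\cdot+\mu)\|\le \exp(R\sqrt{kv})\,\|\psi\|.$$
The expectation of $\|\psi\|^2$ is $\mathbb E\,e_k(D-S_k)$. Sum over $k$ by the triangle inequality. ∎

**Proof of Theorem 3.6.**

*Step 1: Reduction to trees.* This step follows Montanari and Wein (2025). Consider multigraphs $G$ on $[n]$ with at most $D$ edges, loops allowed. The vertices of $G$ are the root $1$ and the endpoints of its edges. Write $G_e$ for the multiplicity of an edge, and put
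$$H_G(Y)=\prod_e\sqrt{G_e!}\;h_{G_e}(Y_e).$$
Obtain $\bar H_G$ from $H_G(Y)$ by centering the factor of each component that does not contain the root.

For a rooted isomorphism class $S$ with $\mathsf v(S)$ non-root vertices and $\mathsf e(S)$ edges, let
$$U_S=n^{-\mathsf v(S)/2}\sum\bar H_G ,$$
where the sum is over injective labelings of the non-root vertices by $\{2,\dots,n\}$. By their leading terms, the $U_S$ span the polynomials of degree at most $D$ that are invariant under permutations fixing $1$. The projection of $\theta_1$ has this invariance.

Expanding in the noise gives
$$\bar H_G=\sum_{G'\le G}c_{G'}(\theta)\,H_{G'}(W),\qquad c_G=1,\qquad |c_{G'}|\le Cn^{-(|G|-|G'|)/2}.$$
Hence
$$|\mathbb E\,\bar H_G\bar H_{G'}|\le Cn^{|G\wedge G'|-(|G|+|G'|)/2}.$$
By centering and independence, this expectation vanishes unless every component of each graph contains a vertex of the other.

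There are boundedly many overlap patterns. A pattern with $v_0$ common non-root vertices and $e_0$ common edges contributes $O(n^{(d+d')/2})$ to $\mathbb E\,U_SU_{S'}$, where
$$d=(\mathsf v(S)-v_0)-(\mathsf e(S)-e_0),\qquad d'=(\mathsf v(S')-v_0)-(\mathsf e(S')-e_0).$$
In a non-vanishing pattern, assign to each non-common vertex the first edge of a shortest path to the common vertices. These edges are distinct and non-common, so $d,d'\le0$. Thus the Gram matrix of the $U_S$ is bounded.

Suppose that $S'$ is a tree and $d=d'=0$. Then $e_0=v_0$, so the common part is a subtree containing the root. It follows that $S$ is connected and $\mathsf v(S)=\mathsf e(S)$, so $S$ is a tree. Gram entries between trees and non-trees are therefore $O(n^{-1/2})$. Taking $S'$ to be a single vertex, the same count gives $\mathbb E\,\theta_1U_S=O(n^{-1/2})$ for non-trees.

The Gram matrix is also bounded below. The top-degree noise components of the $U_S$ are orthogonal, with norms bounded away from zero. So $|a_S|\le C\|\sum_{S'}a_{S'}U_{S'}\|$ when $\mathsf e(S)=D$. Subtracting these terms and using $\|U_S\|\le C$, downward induction gives the same bound for every $S$.

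For trees, the limits $M(T,T')=\lim\mathbb E\,U_TU_{T'}$ and $c(T)=\lim\mathbb E\,\theta_1U_T$ exist, as computed next. Let $I_D=c^\top M^{-1}c$, with both restricted to trees with at most $D$ edges. The estimates above give
$$\mathrm{MMSE}_{\le D}(n)\to\mathbb E\theta^2-I_D .$$

*Step 2: A Gaussian model.* For two trees, only patterns whose common part is a rooted subtree survive. Given $\theta$, a common edge contributes $1+O(1/n)$, and any other edge contributes $\sqrt{\lambda/n}\,\theta_i\theta_j$.

Let $T_1,\dots,T_k$ and $T'_1,\dots,T'_l$ be the subtrees rooted at the children of the roots of $T$ and $T'$. Decomposing at the root gives
$$c(T)=\mathbb E[\theta(\sqrt\lambda\,\theta)^k]\prod_i c(T_i),$$
$$M(T,T')=\sum_{\mathfrak m}\mathbb E\big[(\sqrt\lambda\,\theta)^{k+l-2|\mathfrak m|}\big]\prod_{(i,j)\in\mathfrak m}M(T_i,T'_j)\prod_{S\text{ unmatched}}c(S).$$
Here $\mathfrak m$ ranges over partial matchings between the two lists.

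Let $\zeta=\sqrt\lambda\,\theta c+\mathcal N(0,M)$, indexed by trees with at most $D-1$ edges, and give $\zeta_S$ the cost $\mathsf e(S)+1$. The monomials $\prod_i\zeta_{T_i}$ of cost at most $D$ correspond bijectively to trees $T$ with at most $D$ edges. Put $\mathcal E(t)=\exp(t^\top\zeta-t^\top Mt/2)$, and define the Wick polynomials
$$V_T=\partial_{t_{T_1}}\cdots\partial_{t_{T_k}}\mathcal E(t)\big|_{t=0}.$$
They span the polynomials in $\zeta$ of cost at most $D$. Differentiating
$$\mathbb E[\mathcal E(t)\mathcal E(t')\mid\theta]=\exp\big(t^\top Mt'+\sqrt\lambda\,\theta\,c^\top(t+t')\big)$$
shows that $\mathbb E\,V_TV_{T'}=M(T,T')$ and $\mathbb E\,\theta V_T=c(T)$. So $I_D$ is the squared norm of the projection of $\theta$ onto these polynomials.

*Step 3: One observation for each cost.* We prove $\lambda I_D=s_{D+1}$ by induction, starting from $I_0=(\mathbb E\theta)^2$. Order the trees by size, and let $M=LL^\top$ be the Cholesky factorization. Replacing $\zeta$ by $L^{-1}\zeta$ preserves the span of polynomials of cost at most $D$, and makes the noise standard.

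The block of cost $j$ now has mean $\theta$ times a vector of squared length
$$\lambda(I_{j-1}-I_{j-2})=s_j-s_{j-1},$$
where $I_{-1}=0$. Rotate each block so that this vector lies along one coordinate. That coordinate has the law of $y_j/\sqrt{\delta_j}$ for the schedule $\mathbf s$, and the other coordinates are independent noise. Averaging over them increases neither cost nor error. Hence $I_D=\Phi_D(\mathbf s)$. ∎

**Proof of Corollary 3.7.** Since $s_{D+1}\le\lambda F(s_D)$ and $F$ is strictly increasing, $s_D<s_*$. By Lemma 3.2(ii), the limit satisfies $s_\infty\ge\lambda F(s_\infty)$, so $s_\infty=s_*$. The offspring mean follows from (2.3) and (3.1).

Let $|\mathcal T|$ count vertices. We show by induction that $s_j/s_*\le\mathbb P(|\mathcal T|\le j)$. Lemma 3.3 with $s=s_*$ and the induction hypothesis give
$$\frac{s_{D+1}}{s_*}\le\sum_k\frac{A_k(s_*)}{F(s_*)}\,\mathbb P(|\mathcal T_1|+\dots+|\mathcal T_k|\le D)=\mathbb P(|\mathcal T|\le D+1),$$
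where the $\mathcal T_i$ are independent copies of $\mathcal T$. ∎

### A.2 Proofs in Section 4

#### A.2.1 Bounding the Hermite coefficients

Let $\tau_s$ be the distance from the real axis to the zeros of $Z_s$. We have $\tau_s\ge\pi/(2R)$, because $\operatorname{Re}Z_s(x+iy)>0$ for $|y|<\pi/(2R)$. Also $\tau_s<\infty$. Indeed, a zero-free entire function of exponential type has the form $e^{az+b}$, which would force the prior to be a point mass.

For real $x$, the function $\log(Z_s(z)/Z_s(x))$ is holomorphic on $|z-x|<\tau_s$, and its real part is at most $R\tau_s$. The Borel–Carathéodory inequality gives $|\eta_s^{(i)}(x)|\le2R\,(i+1)!\,\tau_s^{-i}$. So for each $t<\tau_s$,
$$\|b_k^{(i)}\|_\infty\le\|\eta_s^{(i)}\|_\infty\le C\,i!\,t^{-i}\qquad\text{for all }i,k. \tag{A.1}$$
For $t=1/R$, the constant is uniform in $s$.

If $\|\phi^{(i)}\|_\infty\le C\,i!\,t^{-i}$ for all $i$, then (2.1) gives, for $0\le i\le k$,
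$$\sum_{j\ge k}\hat\phi_j^2\ \le\ C^2\Big(\frac v{t^2}\Big)^i\frac{i!^2}{(k)_i}\ \le\ C^2\Big(\frac{vi^2}{t^2k}\Big)^i. \tag{A.2}$$
For fixed $v$ and $t$, take $i=\lfloor t\sqrt{k/v}\rfloor$ in the first bound. Stirling's formula yields
$$\sum_{j\ge k}\hat\phi_j^2\le\exp\big(-(2t+o(1))\sqrt{k/v}\big). \tag{A.3}$$

We record three consequences in the setting of Lemma 3.4, uniformly for bounded $s$.

First, apply (A.2) to $\eta_s(x+\cdot)$, with $i=\max\{\min(k,4),\lceil\sqrt k\rceil\}$. Since $i^2\le4k$, we get $\|b_k\|_\infty^2\le C(4R^2v)^i$. For fixed $p>0$ and all sufficiently small $v$, it follows that
$$\sum_{k\ge m}(k+1)^3\exp(2R\sqrt{kv})\,\|b_k\|_\infty^p\le C_p\,v^{pm/2},\qquad 0\le m\le4. \tag{A.4}$$

Second, (2.1) and (A.1) give, as $v\to0$,
$$\mathbb E\,b_k(X_{u_K})^2=\big(\mathbb E\,\kappa_{k+1}(s)^2+o(1)\big)\,v^k/k!,\qquad k=1,2. \tag{A.5}$$

Third, the density of $X_{u_K}$ is at most a constant times that of $\mathcal N(0,2u_K)$. A polynomial of degree $\lfloor m/K\rfloor$ in $X_{u_K}$ has cost at most $m$. Applying (A.2) to $b_k$ therefore gives
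$$\sup_k e_k(m)\le C\exp(-c\sqrt{m/K}),\qquad m\ge0. \tag{A.6}$$

#### A.2.2 Subcritical regime

For a random variable $V\ge0$, define
$$\mathcal R(V)=\liminf_{x\to\infty}\big(-x^{-1/2}\log\mathbb P(V>x)\big).$$
If $0<c<\mathcal R(V)$ and $t>0$, then i.i.d. copies satisfy
$$\mathbb P\big(V_1+\dots+V_n\ge n(\mathbb EV+t)\big)\le C\exp(-c\sqrt{nt}), \tag{A.7}$$
with $C$ independent of $n$. To see this, put $\gamma=c/\sqrt{nt}$. On $\{V\le nt\}$ we have $\gamma V\le c\sqrt V$, so
$$\mathbb E[e^{\gamma V};V\le nt]\le1+\gamma\,\mathbb EV+\gamma^2\,\mathbb E[V^2e^{c\sqrt V}].$$
Apply Chernoff's bound to the truncated variables, and add $n\,\mathbb P(V>nt)$.

**Proof of Theorem 4.1.** Let $N$ have distribution function $\mathbb P(N\le j)=s_j/s_*$. Then
$$\mathrm{Gap}_D=F(s_*)\,\mathbb P(N>D+1),\qquad \Sigma=s_*\,\mathbb EN .$$

*Upper bound: domination by a subcritical tree.* Apply Lemma 3.4 to $\mathbf s$, with $s=s_*$ and $K$ large. Then $v=s_*-s_K$ is small, and we may take $N'$ to be $N$ conditioned on $N>K$.

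Fix $\omega_1\in(\lambda F'(s_*),1)$, and put $\omega_k=(1-\omega_1)/(2(k+1)^2)$ for $k\ne1$. These weights sum to less than one. By Cauchy–Schwarz, for $D\ge K$,
$$\mathbb P(N'>D+1)\le\sum_{k\ge0}w_k\,\mathbb E\,e_k(D-S_k),\qquad w_k=\frac{\lambda\exp(2R\sqrt{kv})}{v\,\omega_k}. \tag{A.8}$$
By (A.4) and (A.5), for all large $K$,
$$\sum_{k\ge1}k\,w_k\,e_k(-1)\le m_1<1,$$
where $m_1$ does not depend on $K$.

Each $e_k(m)$ decreases to zero. We can therefore define non-negative integer variables $(\xi,V)$ by
$$\mathbb P(\xi=k,\,V>m)=w_ke_k(m)\qquad(k\ge1,\ m\ge-1),$$
$$\mathbb P(\xi=0,\,V>m)=\min\{\mathbb P(\xi=0),\,w_0e_0(m)\}\qquad(m\ge0).$$
They satisfy $\mathbb E\xi\le m_1$ and $\mathbb P(\xi=0)\ge1-m_1$.

By (A.6), there is an integer $D_0$ with $K\le D_0\le CK\log^2(1/v)$ and $w_0e_0(D_0)\le1-m_1$. For $D\ge D_0$, the right side of (A.8) equals $\mathbb P(V+S_\xi>D)$. Put $U=V+D_0+1$. Then $N'$ is stochastically dominated by $U+N'_1+\dots+N'_\xi$.

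Iterate this domination. The Galton–Watson tree with offspring law $\xi$ dies out, so $N'$ is dominated by the sum of the marks $U$ over its vertices. Exploring the tree one vertex at a time gives, for every $n$,
$$\mathbb P(N'>D)\le\mathbb P(\xi_1+\dots+\xi_n\ge n)+\mathbb P(U_1+\dots+U_n>D). \tag{A.9}$$

*Upper bound: the tails of $\xi$ and $U$.* By (A.3) with $t=1/R$, for small $v$,
$$\mathcal R(\xi)\ge\frac2{R\sqrt v}-2R\sqrt v\ge\frac1{R\sqrt v}.$$

Next put $\Sigma_K=\sum_{j\le K}j\delta_j\le\Sigma$. We claim that, for fixed $K$,
$$\sup_ke_k(m)\le\exp\big(-(2\tau+o(1))\sqrt{m/\Sigma_K}\big). \tag{A.10}$$
Fix $\iota\in(0,1)$. The density of $(y_1,\dots,y_K)$ is at most a constant times that of independent centered Gaussians with variances $(1+\iota)\delta_j$. Under the latter law, (2.2) shows that the best error at cost $m$ is
$$\sum_l\hat b_{k,l}^2\,\mathbb P(N''_1+\dots+N''_l>m).$$
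Here $\hat b_{k,l}$ are the Hermite coefficients of $b_k$ at variance $(1+\iota)s_K$. The $N''_i$ take the value $j\le K$ with probability $\delta_j/s_K$, so their mean is $\Sigma_K/s_K$.

For $l\le(1-\iota)ms_K/\Sigma_K$, the probability is exponentially small in $m$, by Hoeffding's inequality. Bound the remaining terms by (A.1) and (A.3), with any $t<\tau$. Letting $\iota\downarrow0$ and $t\uparrow\tau$ proves (A.10).

Now fix $\iota\in(0,1/2)$. We have $e_k(m)\le\|b_k\|_\infty^{2\iota}\,(\sup_le_l(m))^{1-\iota}$. For $K$ large, (A.4) then gives
$$\mathbb P(V>m)\le\frac{C_\iota}{v}\big(\sup_le_l(m)\big)^{1-\iota}.$$
Together with (A.6) and (A.10), this shows that
$$\mathbb EU\le C_\iota K\log^2(1/v),\qquad \mathcal R(U)\ge\frac{2(1-\iota)\tau}{\sqrt{\Sigma_K}}.$$

Take $n=\lfloor\iota D/\mathbb EU\rfloor$ in (A.9), and apply (A.7) to both terms. We obtain
$$\mathcal R(N)=\mathcal R(N')\ge\min\left\{\frac1R\sqrt{\frac{(1-m_1)\,\iota}{v\,\mathbb EU}},\ \frac{2(1-\iota)^{3/2}\,\tau}{\sqrt{\Sigma_K}}\right\}.$$
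One choice of $K$ shows that $\mathcal R(N)>0$. Hence $\Sigma<\infty$ and $v\le Ce^{-c\sqrt K}$, so $v\,\mathbb EU\to0$ as $K\to\infty$. Letting $K\to\infty$ and then $\iota\downarrow0$ gives $\mathcal R(N)\ge2\tau/\sqrt\Sigma$.

*Lower bound.* Write $s=s_*$. We first show that
$$\sum_{j\ge k}A_j(s)\ge\exp\big(-(2\tau+o(1))\sqrt{k/s}\big). \tag{A.11}$$
Fix $\theta\in[-R,R]$. Let $P$ be the best approximation of $\eta_s$ of degree less than $k$ in $L^2(\mathcal N(s\theta,s))$, and let $\epsilon_k$ be the norm of the error.

Take a zero $z_0$ of $Z_s$ in the upper half-plane, and a half-disc $\Omega=\{|z|<r,\ \operatorname{Im}z>0\}$ containing it. The poles of the logarithmic derivative $\eta_s$ are simple. Let $Q$ be the monic polynomial with a simple zero at each pole in $\bar\Omega$. Then
$$\varphi(z)=Q(z)\,(\eta_s(z)-P(z))\,e^{iz\sqrt{k/s}}$$
is holomorphic on $\bar\Omega$, and $|\varphi(z_0)|=c\exp(-\operatorname{Im}z_0\sqrt{k/s})$ for a constant $c>0$.

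Cramér's inequality $|h_j(x)|\le Ce^{x^2/4}$, together with $h_j'=\sqrt j\,h_{j-1}$ and Taylor's formula, gives $|h_j(x+iy)|\le Ce^{x^2/4+|y|\sqrt j}$. Hence $|\varphi|\le Ck$ on $\bar\Omega$.

On the diameter, the harmonic measure of $\Omega$ from $z_0$ has a bounded density. Its total mass there, $\omega$, tends to $1$ as $r\to\infty$. Subharmonicity of $\log|\varphi|$ and Jensen's inequality give
$$\log|\varphi(z_0)|\le\omega\log(C\epsilon_k)+\log(Ck).$$
So $\log\epsilon_k\ge-\omega^{-1}\operatorname{Im}z_0\sqrt{k/s}-O(\log k)$, uniformly in $\theta$. The left side of (A.11) is $\mathbb E_\theta\,\epsilon_k^2$. Taking $r$ large and $\operatorname{Im}z_0$ close to $\tau$ proves (A.11).

Finally, Lemma 3.3 and the law of large numbers give, for any $\iota>0$ and all large $D$,
$$\mathrm{Gap}_D\ge\frac12\sum_{k\ge(1+\iota)D/\mathbb EN}A_k(s_*).$$
Apply (A.11), use $s_*\mathbb EN=\Sigma$, and let $\iota\downarrow0$. ∎

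#### A.2.3 Critical regime

**Proof of Lemma 4.3.** Put mass $\delta_j/\sigma$ at the point $j/D$, for $j\le D$. For each $x_0>0$, the restrictions of these measures to $(x_0,1]$ converge weakly to that of $\nu$. Let $J_{x_0}$ be the value of $J$ on this restriction of $\nu$.

(i) Apply Lemma 3.3 at the time $u_D$. Consider the event that exactly two of $N_1,\dots,N_k$ exceed $x_0D$, and that these two sum to more than $D$. Since $\mathbb P(N_1>x_0D)\to0$, its probability for fixed $k$ is
$$\binom k2\big(J_{x_0}+o(1)\big)\frac{\sigma^2}{s^2}.$$
Each $A_k$ is continuous, and $\sum_k\binom k2A_k(s)=s^2\,\mathbb E\kappa_3(s)^2/2$ by (3.1). Apply Fatou's lemma, and let $x_0\downarrow0$.

(ii) Summing the bound on $\delta_j$ gives $D\ge c\sigma^{-1/a}$. Choose $\iota>0$ with $a(1+2\iota)<1/2$, and put
$$K=\lfloor\sigma^{1+2\iota}D\rfloor\to\infty,\qquad D'=D-\lceil\sigma^{1+\iota}D\rceil .$$
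Hold the schedule constant after $D'$, which can only reduce $\Phi_D$. We have
$$F(u_D)-F(u_{D'})=O(\sigma^{2+\iota}),\qquad v:=u_{D'}-u_K\le C\sigma(D/K)^a=o(\sqrt\sigma).$$

Apply Lemma 3.4 at the time $u_{D'}$. By (A.4), the terms with $k\ge4$ sum to $O(v^2)=o(\sigma)$. For $k\le3$, (A.6) gives
$$\mathbb E\,e_k(D-S_k)\le\mathbb E\,b_k(X_{u_K})^2\;\mathbb P(S_k>D')+C\exp(-c\sigma^{-\iota/2}).$$
The last term is negligible, and the probability vanishes for $k=0,1$.

For $k=2$, the quantity $v^2\,\mathbb P(S_2>D')$ is the sum of $\delta_i\delta_j$ over $K<i,j\le D'$ with $i+j>D'$. Pairs with both indices above $x_0D$ contribute at most $(J(\nu)+o(1))\sigma^2$. If $j\le x_0D$ with $x_0<1/4$, then $i$ has at most $j$ possible values, and each has $\delta_i\le C\sigma/D$. Such pairs contribute at most
$$\frac{C\sigma}D\sum_{j\le x_0D}j\delta_j\le Cx_0^{1-a}\sigma^2 .$$
Hence $v^2\,\mathbb P(S_2>D')\le(J(\nu)+o(1))\sigma^2$. By (A.5), the square of the $k=2$ term is at most
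$$\big(\tfrac12\,\mathbb E\kappa_3(s)^2J(\nu)+o(1)\big)\sigma^2 .$$

For $k=3$, the event $S_3>D'$ requires a summand that is at least $D'/3$ and whose distance to $D'$ is less than the sum of the other two. Therefore
$$\mathbb P(S_3>D')\le\frac{C\sigma}{vD}\,\mathbb EN'\le\frac{C\sigma^2}{v^2}.$$
Since $\|b_3\|_\infty^2\le Cv^3$, this term is $o(\sigma)$. Summing and squaring gives an upper bound that matches (i). ∎

**Proof of Theorem 4.2.**

*The roots.* For $a<1$, define
$$\gamma(a)=\int_0^1a\,x^{-a-1}\big((1-x)^{-a}-1\big)\,dx=1-\frac{\Gamma(1-a)^2}{\Gamma(1-2a)}.$$
The identity is a Beta integral for $a<0$, and it extends by analyticity.

For $a\in(0,1/2)$, we have $\gamma(a)=J(ax^{-a-1}dx)$, which increases strictly from $0$ to $1$. For $b>0$, we have
$$\gamma(-b)=J(bx^{b-1}dx)=\mathbb P(V_1^{1/b}+V_2^{1/b}>1),$$
with $V_1,V_2$ independent and uniform on $[0,1]$. This also increases strictly from $0$ to $1$. So there are exactly two roots, and $\gamma(\alpha)=\gamma(-\beta)=1-\chi$.

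*Test schedules.* Fix $a\in(0,1/2)$ and $b>0$. For $L>0$ and $\sigma_0\ge0$, define, for $j\ge1$,
$$p_j=(j/L)^{-a},\qquad q_j=\sigma_0^{1+b/a}(j/L)^b,\qquad u_j=(s_c-p_j+q_j)_+,\qquad \sigma_j=p_j+q_j .$$
Since $p_j^{\,b}q_j^{\,a}=\sigma_0^{a+b}$, we have
$$\min(p_j,q_j)\le\sigma_0\le\sigma_j . \tag{A.12}$$

Consider any sequence of parameters $(L,\sigma_0,D)$ along which $D\to\infty$, $\sigma_D\to0$ and $p_D/\sigma_D\to w\in[0,1]$. Lemma 4.3 applies with $\sigma=\sigma_D$ and
$$\nu_w=\big(w\,ax^{-a-1}+(1-w)\,bx^{b-1}\big)\,dx .$$
We have
$$w^2\gamma(a)+(1-w)^2\gamma(-b)\le J(\nu_w)<\infty,$$
with equality on the left for $w\in\{0,1\}$.

Put $\Lambda=\lambda_c\,\mathbb E\kappa_3(s_c)^2/2$, so that $\lambda_cF''(s_c)/2=\Lambda(1-\chi)$. Taylor's formula at $s_c$ and Lemma 4.3(i) give
$$\limsup\ \frac{\lambda_c\Phi_D(\mathbf u)-u_D}{\sigma_D^2}\ \le\ \Lambda\big[(1-\chi)(1-2w)^2-J(\nu_w)\big]. \tag{A.13}$$

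If $L\ge1$, the hypothesis of Lemma 4.3(ii) also holds. Indeed, $\delta_j\le C\sigma_j/j\le C\sigma_DD^aj^{-1-a}$ for $2\le j\le D$, and $\delta_1\le CL^a\le C\sigma_DD^a$. In that case the ratio in (A.13) converges to the right side.

Below, $\lambda=\lambda_c+\Delta$ with $\Delta\ge0$ small.

*Lower bounds on the degree.* Take $a\in(\alpha,1/2)$ and $b>\beta$. Since $(1-2w)^2\le w^2+(1-w)^2$, the right side of (A.13) is negative, uniformly in $w$. By a subsequence argument, there are $c_0,\epsilon_0>0$ and $D_0$, independent of $L$ and $\sigma_0$, such that
$$\lambda_c\Phi_D(\mathbf u)\le u_D-c_0\sigma_D^2\qquad\text{whenever }D\ge D_0\text{ and }\sigma_D\le\epsilon_0 .$$
We may assume that $\epsilon_0<\bar s-s_c$. Set $\sigma_0=R\sqrt{\Delta/c_0}$. By (A.12) and $\Phi_D\le R^2$, we get $\lambda\Phi_D(\mathbf u)\le u_D\le u_{D+1}$ in the same range.

The value $s_{D_0}$ is at most the $D_0$-th iterate of $\lambda F$ from zero. So $s_{D_0}\le s_c-c_1$ for some $c_1>0$ and all small $\Delta$. Fix $L$ with $L^a\le\min(c_1,\epsilon_0/2)$. Then $s_j\le u_j$ for $j\le D_0$. Lemma 3.2(i) and induction give
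$$s_j\le u_j\qquad\text{as long as }q_j\le\epsilon_0/2 .$$

For $\Delta=0$, this shows that $s_c-s_j\ge(j/L)^{-a}$ for all $j$. For $\Delta>0$, it shows that $s_j<\bar s$ for $j\le c\,\Delta^{-1/(2a)-1/(2b)}$. Let $a\downarrow\alpha$ and $b\downarrow\beta$.

*Upper bounds on the degree.* Take $a\in(0,\alpha)$ and $b\in(0,\beta)$. Set $\sigma_0=\sqrt\Delta/\log(1/\Delta)$, with $\sigma_0=0$ when $\Delta=0$. We claim that there is $\epsilon_0>0$ such that
$$\lambda\Phi_D(\mathbf u)\ge u_{D+1}\qquad\text{whenever }L\ge1,\ \Delta\le\epsilon_0,\ \sigma_D\le\epsilon_0. \tag{A.14}$$

Otherwise, take counterexamples with $\Delta\to0$, $\sigma_D\to0$ and $p_D/\sigma_D\to w$. Since $D\ge\sigma_D^{-1/a}$, we have $D\to\infty$ and
$$u_{D+1}-u_D=O(\sigma_D/D)=o(\sigma_D^2).$$
If $w\in\{0,1\}$, the limit in (A.13) is positive, a contradiction. If $0<w<1$, then (A.12) gives $\sigma_D^2=O(\sigma_0^2)=o(\Delta)$. Hence
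$$\lambda\Phi_D(\mathbf u)-u_{D+1}\ge\Delta\,(\mathbb E\theta)^2-O(\sigma_D^2)>0,$$
which is again a contradiction. This proves (A.14).

By Lemma 3.2(i), each $s_j$ is non-decreasing in $\lambda$. By Corollary 3.7, we can choose $j_0\ge1$ with $s_{j_0}\ge s_c-\epsilon_0/4$ for all $\lambda\ge\lambda_c$. Fix $L\ge1$ with $p_{j_0}\ge s_c+\epsilon_0$. We show by induction that $s_j\ge u_j$ as long as $q_j\le\epsilon_0/4$. There are three cases.

- If $j\le j_0$, then $u_j=0$.
- If $j>j_0$ and $p_j\ge\epsilon_0/2$, then $u_j\le s_c-\epsilon_0/4\le s_j$.
- Otherwise, $\sigma_{j-1}\le\sqrt2\,p_j+q_j\le\epsilon_0$. So $s_j\ge\lambda\Phi_{j-1}(\mathbf u)\ge u_j$, by Lemma 3.2(i) and (A.14).

For $\Delta=0$, we obtain $s_c-s_j\le(j/L)^{-a}$ for all $j$. Letting $a\uparrow\alpha$ completes the proof of (i).

For small $\Delta>0$, let $K$ be the last index with $q_K\le\epsilon_0/4$. Then
$$K\asymp\sigma_0^{-1/a-1/b},\qquad s_K\ge s_c+\epsilon_0/5 .$$
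If $s_K<\bar s$, note that $\lambda_cF(u)-u$ is bounded below by a positive constant on $[s_c+\epsilon_0/5,\bar s]$. A fixed number of applications of Lemma 3.2(ii) therefore gives $s_{CK}\ge\bar s$, for an integer $C$ independent of $\Delta$. Letting $a\uparrow\alpha$ and $b\uparrow\beta$ completes the proof of (ii). ∎

### A.3 Proofs in Section 5

**Proof of Proposition 5.1.** Put $\ell=e^{X_s-s/2}$. The posterior cumulants are
$$\kappa_1=\frac{\rho\ell}{1-\rho+\rho\ell},\qquad \kappa_2=\kappa_1(1-\kappa_1),\qquad \kappa_3=\kappa_2(1-2\kappa_1).$$
The law of $X_s$ has density $1-\rho+\rho\ell$ with respect to $\mathcal N(0,s)$, under which $\mathbb E\ell^2=e^s$ and $\mathbb E\ell^3=e^{3s}$. By dominated convergence and (2.3), as $\rho\to0$,
$$\rho^{-2}F,\ \ \rho^{-2}F',\ \ \rho^{-2}F'',\ \ \rho^{-2}\,\mathbb E\kappa_3^2\ \longrightarrow\ e^s,\qquad \rho^{-3}\,\mathbb E\kappa_2^3\longrightarrow e^{3s},$$
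locally uniformly in $s$.

Thus $\rho^2s/F(s)\to se^{-s}$ in $C^2[0,2]$. For small $\rho$, the first critical point $s_c$ of $s/F(s)$ is a non-degenerate maximum, and $s_c\to1$. Set $\lambda_c=s_c/F(s_c)$. Then $s_c$ is the smallest fixed point of $\lambda_cF$, with $\lambda_cF'(s_c)=1$ and $F''(s_c)>0$. Moreover, $\lambda_c\sim1/(e\rho^2)$ and $\chi\sim2e^2\rho$.

Finally,
$$\frac{\Gamma(1-\alpha)^2}{\Gamma(1-2\alpha)}\sim\pi(1-2\alpha)\quad(\alpha\uparrow\tfrac12),\qquad \frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)}\sim\sqrt{\pi\beta}\;4^{-\beta}\quad(\beta\to\infty).$$
Equating each of these to $\chi$ gives the stated asymptotics. ∎
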